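\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proofsketch}{\noindent\textit{Proof sketch.}}{\hfill$\square$\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\title{One Lost Message, One More Pull:\\ A Short Analysis of Cooperative Bandits with Link Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that face a common bandit problem can save exploration by sharing their samples, even when some messages are lost. Madhushani, Dubey, Leonard and Pentland quantified this saving for their algorithm {\tt RCL-LF} on arbitrary networks with random link failures. In this paper, we give a short, self-contained proof of their regret bound. It rests on a deterministic observation: once a clique has pulled an arm often enough, the further exploratory pulls of each member can be charged to the messages that it missed. The remaining pulls are controlled by integrating an exponential moment bound. We recover the leading term exactly and obtain a smaller additive term. The same argument proves the message-passing version of the bound.
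\end{abstract}

\section{Introduction}
In a cooperative bandit, $N$ agents on the vertices of a graph $G$ play the same stochastic bandit and report their rewards to their neighbors. If the links are reliable, a clique of agents needs about as much exploration as a single agent. If every message is lost, each agent must explore alone. Real networks lie between these extremes.

\citet{mdlp} study this intermediate regime. Each message is delivered with probability $p$, and in their algorithm {\tt RCL-LF} agent $i$ keeps a delivered message with probability $p_i$. Their principal result (their Theorem~1) bounds the group regret by the usual logarithmic regret of one agent, multiplied by
\[
\sum_{i=1}^N(1-p\,p_i)+\sum_{\cC\in\cP}\max_{i\in\cC}\,p\,p_i,
\]
plus a term that does not depend on the horizon. Here $\cP$ is a partition of $G$ into cliques. Their proof cuts the horizon at a random time for each clique and at another for each agent, and compares sample counts across the resulting phases. It then bounds estimation errors by peeling over a geometric grid with a numerically chosen ratio.

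\paragraph{Contributions.} We prove the theorem without the random times and without the grid.

First, we replace the phase analysis by an inequality that holds on every sample path. Call the first $m$ pulls of an arm within a clique its \emph{seeds}. An agent that misses $L$ seeds makes at most $\max\{1,L\}$ other pulls of that arm while it holds fewer than $m$ samples. Linearity of expectation turns this into the coefficient displayed above.

Second, we observe that the theorem does not need a sharp tail exponent. The exponent $3/2$ suffices, and one integration yields it.

Finally, we show that the same proof gives the bound for message-passing (their Theorem~2). The other results of \citet{mdlp}, on stochastic delays, corruptions, delayed updates and lower bounds, are separate statements and are not treated here.

\paragraph{Related Work.} The closest work is that of \citet{mdlp}, and we know of no other proof of their theorem. We retain from it the clique decomposition, the exponential moment bound, and the idea of comparing an agent's samples with the first pulls of its clique. Our contribution is the pathwise form of that comparison and the short proof that it permits. Splitting pulls at a sample-size threshold is due to \citet{auer}. Clique coverings were used for side observations by \citet{caron} and for message-passing by \citet{dubey}. \citet{kolla} analyze {\tt UCB} with reliable reward-sharing, and \citet{ml} consider link failures on regular graphs with a different index. Later work on networks includes \citet{lee}, for heterogeneous arm sets, and \citet{barnea}, for individual regret.

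The technique behind our tail bound is known. It is the method of mixtures of \citet{rs}, a standard alternative to the peeling method described by \citet{garivier}. We mix with the measure $du/u$ because it gives the same mass to all intervals with the same ratio of endpoints. This motivation appears in \citet[Section~3]{kve}, in the setting of prediction with expert advice.

\section{Preliminaries}
\noindent\textbf{Notation.} Logarithms are natural. In an undirected graph $G$, we write $d_i(G)$ for the degree of $i$ and $d(i,j)$ for distance. The graph $G_\gamma$ joins distinct vertices whose distance in $G$ is at most $\gamma$.

\medskip\noindent\textbf{Problem Setting.} There are $K$ arms with means $\mu_1>\mu_2\ge\dots\ge\mu_K$ and gaps $\Delta_k=\mu_1-\mu_k$. (If several arms are optimal, omit them from all sums over $k>1$.) In round $t$, agent $j$ pulls an arm $A_j(t)$ and receives a fresh, independent reward $X_j(t)$ from that arm. A reward $X$ from arm $k$ satisfies $\E\, e^{\lambda(X-\mu_k)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, where $\sigma>0$ is known.

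\medskip\noindent\textbf{Networked Communication.} Under \emph{instantaneous reward-sharing}, each agent ends a round by sending its arm and reward to its neighbors. A transmission succeeds with probability $p$, and a recipient $i$ then \emph{records} the sample with probability $p_i$. These coins are drawn afresh for each message, independently of one another and of all other randomness. Agents always record their own samples.

\medskip\noindent\textbf{Exploration Strategy.} Let $N_k^i(t)$ and $\widehat\mu_k^i(t)$ be the number and the average of the samples of arm $k$ that agent $i$ has recorded by the end of round $t$. Fix $\xi\ge1$. In round $t+1$, an agent running {\tt RCL-LF} pulls an arm that maximizes
\[
Q_k^i(t)=\widehat\mu_k^i(t)+C_k^i(t),\qquad
C_k^i(t)=\sigma\sqrt{\frac{2(\xi+1)\log t}{N_k^i(t)}},
\]
where $Q_k^i(t)=+\infty$ if $N_k^i(t)=0$. Ties are broken by any rule, possibly randomized. Our proofs are unchanged if $\log t$ is replaced by $\log(t+1)$ in the index, or if another rule is used in the first two rounds.

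\medskip\noindent\textbf{Regret.} Let $n_k^i(T)$ count the pulls of arm $k$ by agent $i$ in rounds $1,\dots,T$. The group regret is $\Reg_G(T)=\sum_{k>1}\Delta_k\sum_{i=1}^N\E[n_k^i(T)]$. We write $g(\xi,\sigma)=8(\xi+1)\sigma^2$.

\begin{definition}[Clique covering]
A \emph{clique covering} of $G$ is a partition of its vertices into sets of pairwise adjacent vertices. The least possible number of parts is denoted by $\bar\chi(G)$.
\end{definition}

\noindent\textbf{Organization.} Section~\ref{sec:main} states the bounds and explains the argument. Complete proofs, which use no outside results on bandits or concentration, are in Appendices~\ref{app:rs} and~\ref{app:mp}.

\section{Charging Exploration to Lost Messages}\label{sec:main}
Suppose that an agent needs $m$ samples to rule out an arm, and that agent $i$ records a neighbor's sample with probability $q_i$. Without losses, the first $m$ pulls in a clique would serve all its members. With losses, a member may have to replace each sample that it missed by a pull of its own. If agent $j$ makes one of the first $m$ pulls in the clique $\cC$, the expected cost of that pull and its replacements is therefore at most $1+\sum_{i\in\cC\setminus\{j\}}(1-q_i)$. The largest such cost is
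\begin{equation}\label{eq:w}
w_\cC:=\max_{j\in\cC}\Big(1+\sum_{i\in\cC\setminus\{j\}}(1-q_i)\Big)
=\sum_{i\in\cC}(1-q_i)+\max_{i\in\cC}q_i .
\end{equation}
Taking $q_i=p\,p_i$ and summing over cliques gives the coefficient in the theorem.

\begin{theorem}[{\tt RCL-LF} regret, reward-sharing]\label{thm:rs}
Let $\cP$ be any clique covering of $G$. For all $p,p_1,\dots,p_N\in[0,1]$, $\xi\ge1$ and $T\ge1$,
\begin{align*}
\Reg_G(T)\le{}& g(\xi,\sigma)\left(\sum_{i=1}^N(1-p\,p_i)+\sum_{\cC\in\cP}\max_{i\in\cC}p\,p_i\right)\sum_{k>1}\frac{\log T}{\Delta_k}\\
&+\sum_{i=1}^N\Big(12+2\log(d_i(G)+1)\Big)\sum_{k>1}\Delta_k .
\end{align*}
\end{theorem}

\begin{proofsketch}
Fix a suboptimal arm $k$, and let $m$ be the least integer exceeding $g(\xi,\sigma)\log T/\Delta_k^2$. By the charging argument, the members of $\cC$ make at most $m\,w_\cC+|\cC|$ pulls of $k$, in expectation, while holding fewer than $m$ samples. Any other pull requires a confidence bound to fail. Integrating the exponential moment bound against $du/u$ shows that such a failure has probability at most $t^{-3/2}\log(9(d_i(G)+1)t)$ at time $t$, which is summable.
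\end{proofsketch}

\begin{remark}[Strength of the bound]
Theorem~1 of \citet{mdlp} has the same leading term. Its additive term is $f(5N,G)$, where
\[
f(M,G)=\Big(M+\sum_{i=1}^N\big(12\log3+16\log(d_i(G)+1)\big)\Big)\sum_{k>1}\Delta_k .
\]
Since $12<5+12\log 3$, Theorem~\ref{thm:rs} implies their statement in full. Their appendix takes $\xi\ge1.1$ and ends with $\bar\chi(G)\,p\max_i p_i$ in place of the sum of clique maxima. We obtain the stated coefficient for every $\xi\ge1$.
\end{remark}

\begin{remark}[Steps that are no longer needed]
The original count treats the case in which every agent's threshold time is at least that of its clique, and asserts that this case is the worst. Our inequality~\eqref{eq:charge} holds on all sample paths, so no such reduction is required. The tail bound needs no slicing of sample sizes, no estimate of the exponent lost on a slice, and no numerical choice of a grid. A plain union bound over sample sizes would not serve in its place: it gives $(d_i(G)+1)t^{-\xi}$, which loses the logarithmic dependence on the degree.
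\end{remark}

\noindent\textbf{Message-Passing.} Now let a message travel up to $\gamma$ hops, one per round, starting at the end of the round in which it is created. Each transmission succeeds independently with probability $p$. Agent $i$ records each distinct message that reaches it with probability $p_i$, and relays it whether or not it is recorded. As in the analysis of \citet{mdlp}, agent $i$ thus records a sample from distance $h\le\gamma$ with probability at least $p_i\,p^h$.

\begin{theorem}[{\tt RCL-LF} regret, message-passing]\label{thm:mp}
Let $\cP$ be any clique covering of $G_\gamma$, and for $i\in\cC\in\cP$ let $\gamma_i=\max_{j\in\cC}d(i,j)$. For the parameters allowed in Theorem~\ref{thm:rs},
\begin{align*}
\Reg_G(T)\le{}& g(\xi,\sigma)\left(\sum_{i=1}^N(1-p_i\,p^{\gamma_i})+\sum_{\cC\in\cP}\max_{i\in\cC}p_i\,p^{\gamma_i}\right)\sum_{k>1}\frac{\log T}{\Delta_k}\\
&+\sum_{i=1}^N\Big(\gamma+11+2\log(d_i(G_\gamma)+1)\Big)\sum_{k>1}\Delta_k .
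\end{align*}
\end{theorem}

\begin{proofsketch}
Take $q_i=p_i\,p^{\gamma_i}$. An agent can now make up to $\gamma$ pulls while the last seeds are in transit. The argument is otherwise the same.
\end{proofsketch}

\begin{remark}
For a smallest covering, the sum of clique maxima is at most $\bar\chi(G_\gamma)\max_i p_i\,p^{\gamma_i}$. The additive term is at most $f((\gamma+4)N,G_\gamma)$ because $11<4+12\log3$. Hence Theorem~\ref{thm:mp} implies Theorem~2 of \citet{mdlp}.
\end{remark}

\section{Conclusions}
We proved the regret bounds for {\tt RCL-LF} from one counting inequality and one integral. The proof also explains the network coefficient: each clique contributes the largest expected cost of one shared sample and its replacements. Our count ignores the fact that the replacements are themselves shared. Accounting for this is a natural route to a smaller coefficient on large cliques.

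\begin{thebibliography}{99}
\bibitem[Auer et~al.(2002)]{auer}
P.~Auer, N.~Cesa-Bianchi and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning} 47:235--256, 2002.

\bibitem[Barnea et~al.(2024)]{barnea}
I.~Barnea, T.~Lancewicki and Y.~Mansour. Individual regret in cooperative stochastic multi-armed bandits. arXiv:2411.06501, 2024.

\bibitem[Caron et~al.(2012)]{caron}
S.~Caron, B.~Kveton, M.~Lelarge and S.~Bhagat. Leveraging side observations in stochastic bandits. \emph{UAI}, 2012. arXiv:1210.4839.

\bibitem[Dubey and Pentland(2020)]{dubey}
A.~Dubey and A.~Pentland. Cooperative multi-agent bandits with heavy tails. \emph{ICML}, 2020. arXiv:2008.06244.

\bibitem[Garivier(2013)]{garivier}
A.~Garivier. Informational confidence bounds for self-normalized averages and applications. arXiv:1309.3376, 2013.

\bibitem[Kolla et~al.(2018)]{kolla}
R.~K.~Kolla, K.~Jagannathan and A.~Gopalan. Collaborative learning of stochastic bandits over a social network. \emph{IEEE/ACM Transactions on Networking} 26(4):1782--1795, 2018.

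\bibitem[Koolen and van Erven(2015)]{kve}
W.~M.~Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. \emph{COLT}, 2015. arXiv:1502.08009.

\bibitem[Lee et~al.(2023)]{lee}
J.~Lee, L.~Schmid and S.-Y.~Yun. Flooding with absorption: An efficient protocol for heterogeneous bandits over complex networks. arXiv:2303.05445, 2023.

\bibitem[Madhushani et~al.(2021)]{mdlp}
U.~Madhushani, A.~Dubey, N.~E.~Leonard and A.~Pentland. One more step towards reality: Cooperative bandits with imperfect communication. \emph{NeurIPS}, 2021. arXiv:2111.12482.

\bibitem[Madhushani and Leonard(2020)]{ml}
U.~Madhushani and N.~E.~Leonard. Distributed bandits: Probabilistic communication on $d$-regular graphs. arXiv:2011.07720, 2020.

\bibitem[Robbins and Siegmund(1970)]{rs}
H.~Robbins and D.~Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. \emph{Annals of Mathematical Statistics} 41(5):1410--1429, 1970.
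\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:rs}}\label{app:rs}
Fix a suboptimal arm $k$ and set
\[
\eta=\frac{g(\xi,\sigma)\log T}{\Delta_k^2},\qquad m=\lfloor\eta\rfloor+1,\qquad q_i=p\,p_i,\qquad D_i=d_i(G)+1 .
\]
A pull of arm $k$ by agent $i$ in round $t\le T$ is \emph{early} if $N_k^i(t-1)\le m-1$, and \emph{late} otherwise. Let $w_\cC$ be as in~\eqref{eq:w}.

\begin{lemma}\label{lem:count}
The expected number of early pulls by the members of a clique $\cC$ is at most $\eta\,w_\cC+2|\cC|$.
\end{lemma}

\begin{proof}
Order the pulls of arm $k$ in $\cC$ by round, and within a round by agent label. Call the first $m$ of them \emph{seeds} (all of them, if there are fewer). For $i\in\cC$, let $S_i$ be the number of seeds pulled by $i$, let $L_i$ be the number of seeds that $i$ does not record, and let $R_i$ be the number of early pulls by $i$ that are not seeds. We claim that
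\begin{equation}\label{eq:charge}
R_i\le\max\{1,L_i\}.
\end{equation}
Suppose that $R_i\ge2$. Then there are exactly $m$ seeds, and the last of the $R_i$ pulls occurs in a later round than all of them. Just before that pull, agent $i$ holds $m-L_i$ seeds and $R_i-1$ other samples of its own. The pull is early, so $(m-L_i)+(R_i-1)\le m-1$. This proves~\eqref{eq:charge}.

The number of early pulls in $\cC$ is therefore at most $|\cC|+\sum_{i\in\cC}(S_i+L_i)$. Whether agent $j$ pulls a seed in round $t$ is determined by the arms chosen up to that round, so it is independent of the coins of the message reporting that pull. Each other member $i$ misses this message with probability $1-q_i$. Since $\sum_jS_j\le m$,
\begin{equation}\label{eq:mean}
\E\sum_{i\in\cC}(S_i+L_i)\le\sum_{j\in\cC}\E[S_j]\Big(1+\sum_{i\in\cC\setminus\{j\}}(1-q_i)\Big)\le m\,w_\cC .
\end{equation}
The lemma follows from $m\le\eta+1$ and $w_\cC\le|\cC|$.
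\end{proof}

\begin{lemma}\label{lem:tail}
Fix an agent $i$, an arm $a$, a time $t\ge2$ and a sign $\pm$. Write $n=N_a^i(t)$, and let $B$ be the event that $n\ge1$ and $\pm(\widehat\mu_a^i(t)-\mu_a)\ge C_a^i(t)$. Then
\[
\Prob(B)\le\tfrac12\,t^{-3/2}\log(9D_it).
\]
\end{lemma}

\begin{proof}
Let $Z$ be the sum of $\pm(X-\mu_a)/\sigma$ over the $n$ recorded samples $X$ of arm $a$. For every real $\lambda$,
\begin{equation}\label{eq:mgf}
\E\exp(\lambda Z-\lambda^2n/2)\le1 .
\end{equation}
To see this, condition on all communication coins and all randomness used by the agents. This fixes the set $H$ of pairs $(j,s)$ such that $i$ has recorded $X_j(s)$ by time $t$, and it makes the arms of each round functions of earlier rewards. The exponential in~\eqref{eq:mgf} is the product over $s=1,\dots,t$ of
\[
\prod_{j:\ (j,s)\in H,\ A_j(s)=a}\exp\left(\pm\lambda\,\frac{X_j(s)-\mu_a}{\sigma}-\frac{\lambda^2}{2}\right).
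\]
Given all rewards before round $s$, this is a product of independent factors with means at most $1$. Taking conditional expectations for $s=t,t-1,\dots,1$ gives~\eqref{eq:mgf}.

Let $M(u)$ denote the exponential in~\eqref{eq:mgf} at $\lambda=u\sqrt{\log t}$. On $B$ we have $Z\ge2\sqrt{n\log t}$, because $\xi\ge1$. Hence, on $B$,
\[
M(u)\ge t^{\,2x-x^2/2}\ge t^{3/2}\qquad\text{whenever } x:=u\sqrt n\in[1,3].
\]
These values of $u$ form an interval of mass $\log3>1$ under $du/u$. Since $1\le n\le D_it$, it lies inside the fixed interval $[1/\sqrt{D_it},\,3]$. By Tonelli's theorem and~\eqref{eq:mgf},
\[
t^{3/2}\,\Prob(B)\le\E\int_{1/\sqrt{D_it}}^{3}M(u)\,\frac{du}{u}\le\int_{1/\sqrt{D_it}}^{3}\frac{du}{u}=\tfrac12\log(9D_it).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rs}]
Suppose that agent $i$ makes a late pull in round $t+1$, where $2\le t<T$. Then $N_k^i(t)\ge m>\eta$, so $2C_k^i(t)<\Delta_k$. Also $Q_1^i(t)\le Q_k^i(t)<\infty$, so $N_1^i(t)\ge1$. At least one of
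\[
\widehat\mu_k^i(t)-\mu_k\ge C_k^i(t),\qquad \mu_1-\widehat\mu_1^i(t)\ge C_1^i(t)
\]
must hold, since otherwise $Q_k^i(t)<\mu_k+2C_k^i(t)<\mu_1<Q_1^i(t)$. By Lemma~\ref{lem:tail}, a late pull in round $t+1$ thus has probability at most $t^{-3/2}\log(9D_it)$. This function of $t$ decreases on $[1,\infty)$. Agent $i$ makes no late pull in round $1$ and at most one in round $2$, so its expected number of late pulls is at most
\begin{equation}\label{eq:late}
1+\int_1^\infty t^{-3/2}\log(9D_it)\,dt=5+2\log(9D_i)\le10+2\log D_i .
\end{equation}
Summing Lemma~\ref{lem:count} over cliques and~\eqref{eq:late} over agents gives
\[
\sum_{i=1}^N\E[n_k^i(T)]\le\eta\sum_{\cC\in\cP}w_\cC+\sum_{i=1}^N(12+2\log D_i).
\]
Substitute~\eqref{eq:w}, multiply by $\Delta_k$, and sum over $k>1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mp}}\label{app:mp}
Keep the definitions of Appendix~\ref{app:rs}, now with $q_i=p_i\,p^{\gamma_i}$ and $D_i=d_i(G_\gamma)+1$. Messages in transit at the horizon are allowed to finish their journeys, which does not affect the regret.

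Let $i\ne j$ belong to the same clique $\cC\in\cP$. Considering one shortest path shows that $i$ records a given message of $j$ with probability at least $p_i\,p^{d(i,j)}\ge q_i$. This event depends only on the coins of that message, so~\eqref{eq:mean} still holds.

A message from round $s$ is recorded by the end of round $s+\gamma-1$ or never. If $R_i\ge\gamma+1$, the last of the $R_i$ pulls occurs at least $\gamma$ rounds after every seed. Agent $i$ then already holds its $m-L_i$ seeds, and the argument for~\eqref{eq:charge} gives $R_i\le L_i$. Thus $R_i\le\max\{\gamma,L_i\}$, and the expected number of early pulls in $\cC$ is at most
\[
m\,w_\cC+\gamma|\cC|\le\eta\,w_\cC+(\gamma+1)|\cC| .
\]

The proof of Lemma~\ref{lem:tail} used only that the coins determine which samples are recorded, that arms depend only on earlier rounds, and that $N_a^i(t)\le D_it$. All three facts remain true, and hence so does~\eqref{eq:late}. Therefore
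\[
\sum_{i=1}^N\E[n_k^i(T)]\le\eta\sum_{\cC\in\cP}w_\cC+\sum_{i=1}^N(\gamma+11+2\log D_i).
\]
Multiplying by $\Delta_k$ and summing over $k>1$ completes the proof. \qed

\end{document}
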